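# Recovering Hidden Genes in Sparse Additive Ordinary Differential Equations From Logarithmically Many Time Courses

Claude

*Autonomous unpublished manuscript*

Sparse additive ordinary differential equation (SA-ODE) models are used to infer nonlinear gene regulatory networks, but their selection theory requires every gene to be measured. We study networks of $p$ genes with feedback, unknown smooth links, and an unknown number of hidden genes. We assume that in-degrees are bounded, that boundedly many hidden genes reach each measured gene through hidden paths, that hidden genes act nonlinearly, and that a generic nondegeneracy condition holds with a fixed margin. The experiments start at a baseline state or at small unknown random perturbations of it, with each measured gene's perturbation orthogonal to the others. Under these conditions, $O(\log p)$ noisy time courses of bounded length suffice to recover the network, including the hidden genes and the edges among them. The only exception is self-regulation of a hidden gene with no other regulator, which is not identifiable. The order $\log p$ is optimal. With $n$ time points and slowly shrinking perturbations, all links are estimated near the baseline at the rate $n^{-1/2+\epsilon}$, up to the scales of the hidden genes. The method rests on a universal algebraic inversion formula. The constants are not explicit.

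KEY WORDS: Dynamic systems; High-dimensional data; Latent variables; Nonparametric additive models; Partial observation; Variable selection.

## 1. INTRODUCTION

A gene regulatory network records which genes control the rate of expression of which others. To infer it from time course data, Wu, Lu, Xue, and Liang (2014) introduced the SA-ODE model

$$X_k'(t)=\mu_k+\sum_{j=1}^p f_{kj}(X_j(t)),\qquad k=1,\ldots,p,\tag{1.1}$$

whose *links* $f_{kj}$ are unknown smooth functions, most of them zero. They smooth each time course, substitute the fitted curves into (1.1), and select regulators by the adaptive group LASSO. Other methods for this model and its extensions are due to Henderson and Michailidis (2014), Chen, Shojaie, and Witten (2017), and Dai and Li (2022). All of them use measurements of every state variable. In their Section 6, Wu et al. leave open the problem of high-dimensional variable selection when only some states are measured. That situation is common, since protein activities and discarded genes are absent from the data. We call any unmeasured state a *hidden gene*.

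Several lines of work address hidden states. Linear state space models (Rangel et al. 2004) determine them only up to a linear change of basis, although edges among the observed variables can sometimes be recovered in high dimensions (Jalali and Sanghavi 2012). Nonlinear observability and embedding theorems (Hermann and Krener 1977; Takens 1981) reconstruct the state up to a diffeomorphism, which does not preserve the network. Differential algebra decides the identifiability of parameters (Ljung and Glad 1994) or functions (Loman, Browning, and Baker 2026) in a specified model. Hidden weights can be identified when the nonlinearity is known (Albertini and Sontag 1993; Vanelli and Hendrickx 2024). Closest to our setting, Vizuete and Hendrickx (2024) and Anantharaman et al. (2026) identify unknown additive links from a few measured nodes. They assume that the graph is known and that every node receives a chosen input.

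In this article, we recover the graph, the hidden genes, and the links together, from noisy data. For generic networks with bounded in-degree and bounded clusters of nonlinearly acting hidden genes, observed under small random perturbations, the number of experiments required is of order $\log p$. Section 3 gives the exact conditions, which include a uniform margin of nondegeneracy. To our knowledge, this is the first selection consistency theorem for a high-dimensional nonparametric ODE with hidden states.

There are three obstacles: (i) the hidden covariates are at first determined only up to an arbitrary nonlinear mixing; (ii) uniqueness alone would give no stability under noise; and (iii) a hidden gene found behind two measured genes must be recognized as a single gene. For (i), we vary one true link by an arbitrary function of a hidden gene. A rival additive description must absorb this variation with univariate functions of its own variables, and the elimination method of Abel (1823) shows that one of those variables must be the hidden gene itself. Proving generic uniqueness by differentiating in the parameters is also familiar from tensor decomposition (Chiantini and Ottaviani 2012). For (ii), we turn uniqueness into rational formulas. For (iii), we use those formulas to estimate the perturbation that each hidden gene received in each experiment.

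Section 2 describes a five-step procedure and Section 3 states its properties. Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. LOCAL SIGNATURES AND VARIABLE SELECTION

Write $F_k$ for the right side of (1.1). The network $G$ has an edge $j\to k$, possibly a loop, when $f_{kj}$ is not constant. The edge is *linear* if $f_{kj}$ is affine and *nonlinear* otherwise. Let $O$ be the set of observed genes.

There are $M$ *control* experiments starting at a baseline $x^0$, and $M$ *perturbed* experiments starting at $x^0+\rho u^a$, $a=1,\ldots,M$. The size $\rho\in(0,1]$ is known, while $x^0$ and the $u^a$ are not. In each experiment we record

$$Y_k(t)=X_k(t)+\varepsilon_k(t),\qquad k\in O,\quad t=T/n,2T/n,\ldots,T.\tag{2.1}$$

An affine change in the scale of a hidden gene preserves (1.1). A hidden gene is a *root* if it has no regulator other than itself. Any smooth change of scale of a root $j$ preserves (1.1), and where $F_j\ne0$ it can be chosen to make $X_j'=1$. Our target is therefore the graph $G^\circ$ obtained by deleting the loops at hidden roots, up to the names of the hidden genes.

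**Modules and types.** For $k\in O$, let $H_k$ consist of the hidden genes with a path to $k$ on which every gene except $k$ is hidden. Put $W_k=H_k\cup\{k\}$. The *module* of $k$ consists of the edges ending in $W_k$. Let $q\ge1$ bound the in-degrees, let $d$ bound the $|H_k|$, and put $m=d+1$.

Let $S_k$ be the set of observed genes with a path of length at most $m$ to $k$, including $k$ itself, and let $s=|S_k|$. Every regulator of $W_k$ lies in $W_k\cup S_k$. Let $V_k$ be the set of all genes with a path of length at most $2m$ to $k$. Number its genes with $k$ first, then the rest of $S_k$ in their original order, then the others. The *type* $\Gamma_k$ is the numbered graph induced on $V_k$, together with the record of which genes are observed and which edges are linear. For given $q$ and $d$ there are finitely many types.

**Signatures.** Put $D=\sum_lF_l\partial_l$, so that $X_i^{(r)}(t)$ is the value of $D^rx_i$ at $X(t)$. Define

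$$J=(D^rx_i:\ 0\le r\le m,\ i\in S_k),$$

listed by increasing $r$ and then by gene number. This function involves only the genes in $V_k$, and only the equations of genes within distance $2m-1$ of $k$. It is therefore unchanged if we freeze the genes outside $V_k$, which leaves an additive system with graph $\Gamma_k$.

The *local coefficients* $\gamma$ of that system at a state $x$ are the numbers $F_l(x)$ for its genes, $f_{lj}'(x_j)$ for its edges, and $f_{lj}^{(r)}(x_j)$, $r\ge2$, for its nonlinear edges. The entries of the Jacobian $\partial J$ are polynomials in $\gamma$ that depend only on the type.

Treating $\gamma$ as indeterminates, go down the rows of $\partial J$ and keep each row that is independent, over $\mathbb Q(\gamma)$, of those already kept. Let $B$ index the kept rows, and fix a nonzero maximal minor $\kappa(\gamma)$ of $\partial J_B$. The rank of $\partial J$ never exceeds $|B|$. Near a state $x$ with $\kappa\neq0$, the rank theorem therefore gives a function $\Psi$ with

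$$J-J(x)=\Psi\{J_B-J_B(x)\}.\tag{2.2}$$

This relation involves only derivatives of observed time courses. The *signature* $\psi$ at $x$ consists of the Taylor coefficients of $\Psi$ at zero and the entries of $J(x)$ with $r\ge1$. Each entry of $\psi$ is a polynomial in $\gamma$ over $\mathbb Q$, divided by a power of $\kappa$.

**Targets.** For $l\in W_k$ and $j\in W_k\cup S_k$ define $\theta_{lj}$, and for $j\in H_k$ define a row vector $\beta_j$, by

$$\theta_{lj}=\frac{f_{lj}'(x_j)F_j(x)}{F_l(x)},\qquad \beta_j\,dJ_B=\frac{dx_j}{F_j(x)}.\tag{2.3}$$

When $l$ is a hidden root we set $\theta_{lj}=0$ instead. Label the genes by $\lambda_i=i$ for $i\in S_k=\{1,\ldots,s\}$, and by $\lambda_j=\sum_{l\in W_k\setminus\{j\}}\theta_{lj}$ for $j\in H_k$. The sums

$$\sum_{j\in H_k}\lambda_j^r,\qquad \sum_{j\in H_k}\lambda_j^r\beta_j,\qquad \sum_{l\in W_k}\sum_{j\in W_k\cup S_k}\lambda_l^r\theta_{lj}\lambda_j^{r'},\qquad 0\le r,r'\le s+d,\tag{2.4}$$

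do not depend on the names of the hidden genes. Theorem 1 provides a finite table, depending only on $q$ and $d$, that expresses them as rational functions of the signature. Let $N\ge1$ bound the orders of the Taylor coefficients in that table.

The procedure has integer tuning parameters $\ell\ge N$ and $\nu\ge m$, a threshold $\eta$, a clipping level $R$, and a time $\tau\le T/2$. If a step of the selection is undefined, it returns the empty graph.

### 2.1 Step I. Nonparametric Smoothing

Choose smooth kernels $K_r$ supported in $(0,1)$ with $\int K_r(v)v^j\,dv=r!\,1\{j=r\}$ for $0\le j\le\nu$, as in Gasser and Müller (1984). Put $b=(T/2)n^{-1/(2\nu+3)}$. In each experiment, estimate $X_i^{(r)}(t)$ for $i\in O$ and $r\le m$ by

$$\frac{T}{nb^{r+1}}\sum_{t'}K_r\Big(\frac{t'-t}{b}\Big)Y_i(t').$$

Subtract the average over the controls from the estimate in perturbed experiment $a$, divide by $\rho$, and clip to $[-R,R]$. The result $\hat\Delta^a_{ir}(t)$ estimates

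$$\Delta^a_{ir}(t)=\rho^{-1}\{X_i^{(r)}(t;x^0+\rho u^a)-X_i^{(r)}(t;x^0)\}.$$

We write $\mathbb E_M$ for the average over $a$, and omit $t$ when it is zero.

### 2.2 Step II. Screening

For each $k\in O$, estimate $S_k$ by marginal screening (Fan and Lv 2008):

$$\hat S_k=\Big\{i\in O:\ \max_{r\le m}|\mathbb E_M\hat\Delta_{kr}\hat\Delta_{i0}|>\eta\Big\}.$$

Let $\hat\Delta$ collect the $\hat\Delta_{ir}$, $i\in\hat S_k$, in the order used for $J$. To estimate $B$, go through these coordinates in order. Keep a coordinate if the principal minor of $\mathbb E_M\hat\Delta\hat\Delta^T$ formed by it and those already kept exceeds $\eta$.

### 2.3 Step III. Pseudo-Regression

At time $t$, regress $\hat\Delta^a(t)$ by least squares on the monomials of degree at most $\ell$ in $\hat\Delta_B^a(t)$. Multiply the coefficient of each monomial of degree $r\ge1$ by $\rho^{1-r}$. These numbers, together with the control averages from Step I, estimate the signature at $X(t;x^0)$.

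### 2.4 Step IV. Inversion

Evaluate the test polynomials of Theorem 1 at the estimated signature at time zero, and treat values of magnitude at most $\eta$ as zero. The resulting pattern gives $|H_k|$ and selects the formulas for (2.4).

By Newton's identities, the first sums in (2.4) give a polynomial whose roots are the hidden labels $\lambda_j$. List them in increasing order. The other sums then give $\hat\beta_j$ and $\hat\theta_{lj}(t)$ through square Vandermonde systems. Declare an edge $j\to l$ when $|\hat\theta_{lj}(0)|>\eta$.

### 2.5 Step V. Merging the Modules and Estimating the Links

Give each hidden gene $j$ of each module the *score* $\hat\beta_j\hat\Delta_B^a$ in experiment $a$. Merge two hidden genes when the mean squared difference of their scores is at most $\eta$. The union of the modules is then the estimated network $\hat G$.

To estimate links, scale each hidden gene so that $X_j(0)=0$ and $X_j'(0)=1$ along the control trajectory, with $X_j(t)=t$ for a root. Normalize each link to vanish at the baseline. These conventions leave $\theta$ unchanged. Differentiating (1.1) gives, along the control,

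$$X_j'(t)=\exp\Big(\int_0^t\sum_i\theta_{ji}\Big)\quad(j\text{ hidden}),\qquad f_{lj}(X_j(t))=\int_0^t\theta_{lj}X_l'.\tag{2.5}$$

Substitute $\hat\theta$ from any one module containing the target gene, and use the control averages for observed genes. This estimates $X_j(t)$ and $f_{lj}(X_j(t))$ on $[0,\tau]$. Let $\hat f_{lj}(x)$ be the second estimate at a time when the first is closest to $x$.

## 3. THEORETICAL RESULTS

Fix $q$, $d$, and positive numbers $c,\sigma,T,L_0,L_1,\ldots$. Constants and tuning parameters may depend on these quantities, but not on $p$ or on the network.

*Assumption A.*

(A1) Every gene has at most $q$ regulators, $|H_k|\le d$ for all $k\in O$, and every hidden gene belongs to some $H_k$.

(A2) Every edge from a hidden gene to a different gene is nonlinear.

(A3) Each $f_{kj}$ is infinitely differentiable on $[x_j^0-2,x_j^0+2]$, with $|f_{kj}^{(r)}|\le L_r$ there for $r\ge1$. Also $|F_k(x^0)|\le L_0$ and $T(L_0+2qL_1)\le1$.

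(A4) For each $k\in O$, the local coefficients at $x^0$ satisfy $|Q_{\Gamma_k}(\gamma)|\ge c$, where $Q_\Gamma$ is the nonzero polynomial of Theorem 1.

*Assumption B.*

(B1) The $u^a$ are independent copies of a random vector $u\in[-1,1]^p$. The joint law of any $v\le1+q+\cdots+q^{2m}$ coordinates dominates $c$ times Lebesgue measure on $[-c,c]^v$.

(B2) $\mathrm E(u_iu_j)=0$ whenever $i\in O$ and $j\ne i$.

(B3) The errors in (2.1) are independent of each other and of the $u^a$, and satisfy $\mathrm E\exp(z\varepsilon)\le\exp(\sigma^2z^2/2)$ for all real $z$.

Assumption A1 allows feedback, unbounded out-degree, and a proportion of hidden genes as large as $d/(d+1)$. Its last clause excludes only genes that have no effect on the data. Assumption A2 allows linear degradation. Assumption A4 plays the role of a minimum signal condition. For a fixed graph it holds with some $c>0$ outside a closed null set of values of finitely many local coefficients. The perturbations of hidden genes may be correlated with one another, and their law is unknown.

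**Theorem 1.** *Consider the types that occur under A1 and A2. For each $(s,B)$ there is a finite list of test polynomials in the signature, and for each type $\Gamma$ there is a nonzero polynomial $Q_\Gamma$ in finitely many local coefficients, such that the following hold for smooth links at every state with $Q_\Gamma(\gamma)\neq0$.*

*(i) The signature and the quantities (2.3) are defined, the labels $\lambda_j$ are distinct, and $\theta_{lj}\neq0$ exactly when $j\to l$ is an edge of $G^\circ$.*

*(ii) Each sum in (2.4) is a rational function over $\mathbb Q$ of finitely many entries of the signature, with nonvanishing denominator.*

*(iii) These rational functions and the number $|H_k|$ depend on $\Gamma$ only through $s$, $B$, and the set of test polynomials that vanish at the signature.*

Below, $0<\alpha\le1/2$, and $\hat G=G^\circ$ means equality after renaming hidden genes.

**Theorem 2.** *Suppose that Assumptions A and B hold. There are tuning parameters and constants $\rho_0,C>0$ such that, if*

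$$\rho\le\rho_0,\qquad n\ge C\rho^{-(N+1)(2m+3)},\qquad M\ge C\log(p/\alpha),$$

*then $\mathrm P(\hat G=G^\circ)\ge1-\alpha$. In particular, $\rho$ and $n$ can be held fixed as $p\to\infty$.*

**Theorem 3.** *Suppose that Assumptions A and B hold, and let $\epsilon>0$. There are tuning parameters and constants $C$ and $\varpi\in(0,\epsilon)$, also depending on $\epsilon$, with the following property. If $\rho=n^{-\varpi}$, $n\ge C$, and $M\ge C\log(pn/\alpha)$, then with probability at least $1-\alpha$ we have $\hat G=G^\circ$ and, in the scales of Section 2.5,*

$$\max_{j\to l\text{ in }G^\circ}\ \sup_{x\in X_j([0,\tau])}|\hat f_{lj}(x)-f_{lj}(x)|\le Cn^{-1/2+\epsilon}.$$

*Here $X$ is the control trajectory, and each interval $X_j([0,\tau])$ has length at least $1/C$.*

**Corollary 1.** *If only one gene is observed, so that $p\le d+1$, Theorems 2 and 3 hold without Assumption B2.*

**Theorem 4.** *Let $d\ge1$, let $c$ be sufficiently small, and let $p\ge4$. Take $u$ uniform on $[-1,1]^p$, errors distributed as $N(0,\sigma^2)$, and any $\rho\in(0,1]$. If an estimator recovers $G^\circ$ with probability at least $1/2$ for every $p$-gene system satisfying Assumption A, then $M\log(n+1)\ge C^{-1}\log p$.*

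Thus, with a bounded and sufficiently large number of time points, the number of experiments required has exact order $\log p$.

*Remark 1.* Theorem 1 needs some nonlinearity. If all links leaving a hidden gene $j$, including its loop, are affine, then adding a multiple of $x_k$ to $x_j$ gives another additive system. It has the same observed time courses and, in general, different edges. Several experiments are also needed, because one hidden gene with $X_0'=1$ reproduces any single smooth time course through the links $f_{k0}=X_k'$.

*Remark 2.* The proofs are local. If A4 holds only for some observed genes, Steps II–IV still recover their modules.

## 4. EXAMPLES

*A hidden feedback loop.* Let $X_1'=f(X_2)$ and $X_2'=g(X_1)$, with gene 1 observed. Write $x=X_1$ and $v=X_1'$. Where $f'\neq0$, the observed curves satisfy

$$X_1''=\Phi(x,v),\qquad \Phi(x,v)=f'(f^{-1}(v))\,g(x).$$

The signature amounts to $v$ and the derivatives of $\Phi$. The expression $\Phi\Phi_{xv}-\Phi_x\Phi_v$ vanishes for this type, and is the kind of polynomial used as a test. The inversion formulas are $\theta_{12}=\Phi/v$ and $\theta_{21}=v\Phi_x/\Phi$.

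*Large networks with a fixed margin.* Take any graph satisfying A1 and A2 whose out-degrees are also bounded. With a bounded number of colors, color the genes so that any two within undirected distance $4m$ differ. Let $F_l(x^0)$ depend only on the color of $l$. Let each link be a polynomial in $x_j-x_j^0$, of high enough degree if nonlinear, that depends only on the two colors and on whether the edge is linear.

Within each $V_k$ the relevant local coefficients are then distinct parameters. So A4 involves finitely many nonzero polynomials in finitely many parameters, however large $p$ is. Almost every sufficiently small choice of the parameters satisfies A3 and A4 with a margin independent of $p$.

## 5. CONCLUDING REMARKS

Under the stated conditions, additivity determines the coordinates of the hidden state, stably enough for variable selection with $p$ exponential in the number of experiments.

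The results concern statistical possibility, and we report no simulations or data analysis. Given the table of Theorem 1, selection takes $O(p^2M+pMn)$ operations. The table can be found in principle by exhaustive search, because checking a candidate table requires only finitely many identities between rational functions over $\mathbb Q$. We have no useful bound on its size or on the constants. Genericity refers to nonparametric links, so a narrow parametric family could lie in the exceptional set. Large perturbations, growing modules, and screening without B2 remain open.

## APPENDIX: PROOFS

Fix a type, drop the subscript $k$ from $H,W,S$, and put $I=S\setminus\{k\}$. Any assignment of complex numbers to the local coefficients defines a *formal system*, whose links are formal power series at $x=0$. Call it *free* if these numbers are algebraically independent over $\mathbb Q$. A rational identity over $\mathbb Q$ in the local coefficients holds identically if it holds for one free system. Let $\mathcal K$ be the fraction field of $\mathbb C[[x]]$.

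We use three standard consequences of the theory of transcendence bases (see Lang 2002, chaps. V and VIII).

(F1) Any map from an algebraically independent subset of $\mathbb C$ into $\mathbb C$ extends to a derivation of $\mathbb C$.

(F2) Any isomorphism between countable subfields of $\mathbb C$ extends to an automorphism of $\mathbb C$.

(F3) If $E\subset\mathbb C$ is a countable field, a number fixed by every automorphism that fixes $E$ pointwise lies in $E$.

For a free system put $z=J_B-J_B(0)$, and let $z^-$ consist of its entries with $r\le d$. The first entries of $z$ are the $x_i$, $i\in S$. Since $\kappa\ne0$, $z$ can be completed to a system of formal coordinates. A series whose differential lies in the $\mathcal K$-span of the differentials of some of these coordinates is a series in those coordinates alone.

Minors of $\partial J$ that vanish as polynomials in $\gamma$ also vanish as series. Hence $J=J(0)+\Psi(z)$, and by the order in which $B$ was chosen, the entries of $J$ with $r\le d$ are series in $z^-$.

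**Lemma A.1.** *For a free system let $A=(f_{lj}'(x_j))_{l,j\in W}$, and define rows $\omega_0=\mathbf e_k^T$ and $\omega_{r+1}=D\omega_r+\omega_rA$. Then the $\omega_r(0)$, $r<|W|$, are linearly independent, and $x_W=\Lambda(z^-)$ for a vector of series $\Lambda$.*

*Proof.* The determinant of these rows is a polynomial in $\gamma$, so it suffices to make it nonzero for one formal system. Choose a spanning tree of $W$ directed toward $k$, with edges $j\to j^+$. These edges are nonlinear by A2. Renumber $W$ as $0,\ldots,|H|$ so that $k=0$ and $j^+<j$.

Set every $F_l(0)=1$ and all links outside the tree to zero. The formal trajectory from the origin has $X_j(t)=t+\cdots$, an invertible series. Working from the leaves, we can therefore choose the tree links so that

$$f_{j^+j}'(X_j(t))=t^{\,j-j^+-1}.$$

A solution of $\xi'=A(X(t))\xi$ satisfies $\xi_k^{(r)}(0)=\omega_r(0)\xi(0)$. If $\xi(0)=\mathbf e_j$, integration along the tree shows that $\xi_k(t)$ is a positive multiple of $t^j$. The matrix of rows is thus diagonal and nonsingular.

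Return to the free system. All regulators of $W$ lie in $W\cup I$. Taking Lie derivatives along $D$ shows inductively that $d(D^rx_k)-\omega_r\,dx_W$ is a combination of the forms $d(D^{r'}x_i)$ with $i\in I$ and $r'<r$. Since $|W|-1\le d$, the entries of $dx_W$ lie in the span of $dz^-$. □

The next lemma is a form of Abel's (1823) elimination method.

**Lemma A.2.** *Let $v_1,\ldots,v_L\in\mathbb C[[x]]$ have zero constant terms, and let $\zeta_r,\chi_\iota\in\mathcal K$ with $\zeta_{r^*}\ne0$. Suppose that for every polynomial $h$ over $\mathbb Q$ there are univariate series $g_\iota$ with*

$$\sum_{r=0}^{r^*}\zeta_rh^{(r)}(x_j)=\sum_{\iota=1}^L\chi_\iota g_\iota(v_\iota).\tag{A.1}$$

*Then some $v_\iota$ is a series in $x_j$ alone.*

*Proof.* Suppose not. For each argument $v$ on the right, choose $i\ne j$ with $\partial_iv\ne0$, and put $U=(\partial_iv)\partial_j-(\partial_jv)\partial_i$. Then $Uv=0$ and $Ux_j\ne0$.

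Divide (A.1) by the nonzero coefficient of one term with argument $v$, and apply $U$. The result has the same form, with coefficients independent of $h$. The chosen term disappears, and every other term with argument $v$ remains a single term. A term with a different argument becomes at most two terms with that same argument. On the left, the order rises by one and the leading coefficient remains nonzero.

Repeating this removes all terms with argument $v$. We then treat the remaining arguments in turn, and no removed argument returns. We obtain a linear differential operator with nonzero leading coefficient that annihilates every polynomial $h$. Taking $h=1,x_j,x_j^2,\ldots$ shows that all its coefficients vanish, a contradiction. □

**Lemma A.3.** *Let $F$ and $\tilde F$ be free systems, possibly of different types, with the same $(s,B)$ and the same signature. Then some bijection $H\to\tilde H$ carries $(\theta,\beta)$ to $(\tilde\theta,\tilde\beta)$.*

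*Proof.* We first express the second module in the variables of the first. The entries of $Dz^-$ are entries of $J$. Hence $Dz^-=\Omega(z)$ and $\tilde D\tilde z^-=\Omega(\tilde z)$, with the same series $\Omega$. By Lemma A.1, the equations of $\tilde W$ read

$$\partial\tilde\Lambda(\tilde z^-)\,\Omega(\tilde z)=\tilde F_{\tilde W}\{\tilde\Lambda(\tilde z^-),\tilde x_I\}.$$

This is an identity in the independent variables $\tilde z$, which include $\tilde x_I$. Substitute $z$ for $\tilde z$ and put $y=\tilde\Lambda(z^-)$. Then

$$Dy=\tilde F_{\tilde W}(y,x_I),\qquad y_k=x_k,\tag{A.2}$$

and each $y_l$ has $y_l(0)=0$ and $dy_l(0)\neq0$.

Let $\tilde A=\partial_y\tilde F_{\tilde W}(y,x_I)$ and $w=|\tilde W|$. In this proof put $\omega_0=\mathbf e_k^T$ and $\omega_{r+1}=D\omega_r+\omega_r\tilde A$. By (A.2), the values $\omega_r(0)$, $r<w$, are determined by $\tilde F_{\tilde W}$ and the values $D^rx_I(0)$, $r\le d$. The two systems share the latter values. Lemma A.1 for $\tilde F$ therefore shows that $\omega_0,\ldots,\omega_{w-1}$ form a basis of $\mathcal K^w$.

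*Claim.* If $j\to i$ is an edge with $j\in H$, $i\in W\setminus\{j\}$, and $\partial_iy\ne0$, then some $y_l$ is a series in $x_j$ alone.

Let $h$ be a polynomial over $\mathbb Q$. The edge is nonlinear, so by F1 there is a derivation $\delta$ of $\mathbb C$ that, acting on the coefficients of series, gives $\delta F=h(x_j)\mathbf e_i$. It commutes with partial derivatives and satisfies $\delta\{g(v)\}=(\delta g)(v)+g'(v)\,\delta v$. Applying it to (A.2) and using the additivity of $\tilde F$ gives $\delta y_k=0$ and

$$D(\delta y)=\tilde A\,\delta y+\Xi,\qquad \Xi=\sum_v\mathbf g_v(v)-h(x_j)\,\partial_iy.$$

Here $v$ ranges over the entries of $(y,x_I)$, and the $\mathbf g_v$ are vectors of univariate series that depend on $h$.

We have $\omega_0\,\delta y=0$ and $D(\omega_r\,\delta y)=\omega_{r+1}\,\delta y+\omega_r\Xi$. By induction,

$$\omega_{r'}\,\delta y=-\sum_{r<r'}D^{r'-1-r}(\omega_r\Xi).$$

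Write $\omega_w=\sum_{r'<w}\pi_{r'}\omega_{r'}$ with $\pi_{r'}\in\mathcal K$. Eliminating $\delta y$ yields

$$\sum_{r<w}D^{w-1-r}(\omega_r\Xi)=\sum_{r'<w}\pi_{r'}\sum_{r<r'}D^{r'-1-r}(\omega_r\Xi).$$

Let $r_0<w$ be least with $\omega_{r_0}\partial_iy\neq0$. Expanding the last display gives an identity of the form (A.1), with coefficients independent of $h$. Its order in $h$ is $r^*=w-1-r_0$, and its leading coefficient is $F_j^{r^*}\omega_{r_0}\partial_iy\ne0$. Since $j\notin I$, Lemma A.2 proves the claim.

Now $\partial_ky\ne0$, and whenever the claim applies to $j$ it gives $\partial_jy\neq0$. Induction along paths to $k$ shows that, for each $j\in H$, some $y_l$ with $l\in\tilde H$ equals $\phi_j(x_j)$, where $\phi_j'(0)\ne0$. Distinct $j$ give distinct $l$. Exchanging the two systems shows that this injection is a bijection. Use it to identify $H$ with $\tilde H$, and let $\phi_j$ be the identity for $j\in S$.

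Equation (A.2) becomes $\phi_l'(x_l)F_l(x)=\tilde F_l(y,x_I)$ for $l\in W$. Differentiating in $x_j$, for $j\in W\cup S$ with $j\neq l$, gives

$$\phi_l'(x_l)f_{lj}'(x_j)=\tilde f_{lj}'(\phi_j(x_j))\,\phi_j'(x_j).\tag{A.3}$$

So the modules have the same edges between distinct genes, and the same roots. If a hidden gene $l$ is not a root, (A.3) forces $\phi_l'$ to be constant. Then (A.3) also holds for $j=l$, as it does when $l=k$.

Finally, $\tilde F_j(0)=\phi_j'(0)F_j(0)$, by (A.2) for $j\in W$ and by equality of signatures for $j\in I$. With (A.3), this gives $\tilde\theta=\theta$. At the origin we also have $\tilde\beta_j\,dz=dy_j/\tilde F_j(0)=dx_j/F_j(0)$, so $\tilde\beta_j=\beta_j$. □

*Proof of Theorem 1.* By Lemma A.1, the equation defining $\beta_j$ is solvable for a free system. Cramer's rule gives a solution with denominator $\kappa F_j$, which then satisfies the equation identically. Thus every sum in (2.4) is a rational function of $\gamma$ over $\mathbb Q$.

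Let $\mathcal I_\Gamma$ be the ideal of polynomials over $\mathbb Q$ in the signature that vanish identically for the type $\Gamma$. For each pair of types with the same $(s,B)$ and different ideals, choose a polynomial belonging to exactly one of the two ideals. These are the test polynomials. Knowing which of them vanish identically determines $\mathcal I_\Gamma$.

Take a free system $F$ of type $\Gamma$, and let $E$ be the field generated by its signature. An automorphism of $\mathbb C$ fixing $E$ sends $F$ to a free system with the same signature. By Lemma A.3, it fixes every sum in (2.4). By F3 these sums lie in $E$, which gives rational formulas for them in terms of $\psi$. As $F$ is free, the formulas hold identically for $\Gamma$.

Let $\tilde\Gamma$ have the same $(s,B)$ and the same ideal, and let $\tilde F$ be free of that type. The map $\psi(\tilde F)\mapsto\psi(F)$ defines an isomorphism of countable fields. By F2 we may replace $\tilde F$ by a free system of type $\tilde\Gamma$ whose signature is $\psi(F)$. Lemma A.3 then shows that $|\tilde H|=|H|$ and that the same formulas hold for $\tilde\Gamma$. We fix one set of formulas for each triple $(s,B,\mathcal I_\Gamma)$.

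Consider the following functions of $\gamma$:

- $\kappa$, all $F_l$, and all edge slopes $f_{lj}'$;
- $\partial_iD^{r(i)}x_k$ for $i\in S$, where $r(i)$ is the distance from $i$ to $k$;
- the differences between the labels of distinct genes;
- the denominators of the formulas, and the test polynomials outside $\mathcal I_\Gamma$, evaluated at $\psi$.

None is identically zero. Indeed, $\partial_iD^{r(i)}x_k$ is the sum over shortest paths of the products of their slopes, and each hidden label involves a slope that occurs in no other label. Write each function as a polynomial divided by powers of $\kappa$ and the $F_l$, and let $Q_\Gamma$ be the product of these numerators. Assertions (i)–(iii) hold wherever $Q_\Gamma\neq0$. □

We return to real systems. By A3, all trajectories stay within sup-distance 2 of $x^0$ up to time $T$. By A1 and A3, the derivatives of any fixed order of $D^rx_i$ are bounded uniformly in $p$. The field $F$ is $qL_1$-Lipschitz in the sup norm, so Gronwall's inequality gives

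$$\rho^{-1}\{X(t;x^0+\rho u)-X(t;x^0)\}=u+O(t)\tag{A.4}$$

in that norm. In particular, all $|\Delta^a_{ir}(t)|$ are bounded by a constant, which we take as $R$.

**Lemma A.4.** *Let $\vartheta=(\nu+1-m)/(2\nu+3)$, and let $\mathcal T\subset[0,T/2]$ be an interval of length at most $b$. With probability at least $1-Cpe^{-M}$, for all $t\in\mathcal T$, $i\in O$, and $r\le m$, both the error of the control average and $\mathbb E_M|\hat\Delta_{ir}(t)-\Delta_{ir}(t)|$ are at most $Cn^{-\vartheta}/\rho$.*

*Proof.* Taylor's theorem and the error bound for Riemann sums give each kernel estimate a bias of order $b^{\nu+1-m}+(nb^{m+1})^{-1}=O(n^{-\vartheta})$. Let $\xi(t)$ be its noise term. Both $\xi(t)$ and $b\xi'(t)$ are sub-Gaussian with parameter $\varsigma=C(nb^{2m+1})^{-1/2}=O(n^{-\vartheta})$. If $t_0$ is the left end of $\mathcal T$, then

$$\bar\xi:=\sup_{\mathcal T}|\xi|\le|\xi(t_0)|+b^{-1}\int_{t_0}^{t_0+b}|b\xi'(t)|\,dt.$$

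Jensen's inequality gives $\mathrm E\exp\{\bar\xi/(2\varsigma)\}\le2e^{1/2}$. By Markov's inequality, the average of $\bar\xi$ over $M$ experiments exceeds $6\varsigma$ with probability at most $(2e^{-5/2})^M\le e^{-M}$. Take a union over $i$, $r$, and the two groups of experiments. Clipping cannot increase the error. □

**Lemma A.5.** *For each $\ell\ge N$ there are positive constants $\eta,\epsilon_0,\rho_0,\tau,C$ with the following property. Let $\rho\le\rho_0$, and let $\mathcal T$ be $\{0\}$ or $[0,\tau]$. Suppose that*

*(a) the sample mean of every monomial in $u$ of degree at most $2\ell$ is within $\epsilon_0$ of its expectation;*

*(b) the two errors in Lemma A.4 are at most $\rho^\ell$ throughout $\mathcal T$.*

*Then $\hat G=G^\circ$, and $|\hat\theta_{lj}(t)-\theta_{lj}(t)|\le C\rho^{\ell+1-N}$ on $\mathcal T$ in every module.*

*Proof.* The relevant local coefficients are bounded and change by $O(t)$ along the control. For small $\tau$, we therefore have $|Q_{\Gamma_k}|\ge c/2$ on $[0,\tau]$. Every factor of $Q_{\Gamma_k}$ is bounded above, and hence also bounded away from zero.

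There are finitely many types. Consequently the least singular value of $\partial J_B$, the gaps between labels, and the magnitudes of the nonzero $\theta_{lj}$, nonzero test values, and denominators have a common positive lower bound. By (A.4),

$$\Delta^a(t)=\partial J\,u^a+O(\rho+t),\tag{A.5}$$

where $\partial J$ is evaluated on the control and involves boundedly many coordinates of $u^a$. By (b) and clipping, replacing $\Delta$ with $\hat\Delta$ changes any sample moment of degree at most $2\ell$ by $O(\rho^\ell)$.

Each threshold test below compares $\eta$ with an estimate of a quantity that is either zero or bounded away from zero. We take $\eta$ to be half the least of these lower bounds, and then take $\epsilon_0$, $\rho_0$, and $\tau$ small.

*Step II.* For $i\in O$ we have $\Delta_{i0}=u_i$. By (a), (A.5), and B2,

$$\mathbb E_M\hat\Delta_{kr}\hat\Delta_{i0}=(\partial_iD^rx_k)(x^0)\,\mathrm Eu_i^2+O(\rho+\epsilon_0).$$

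If $i\notin S_k$, the main term vanishes for all $r\le m$. If $i\in S_k$, it is bounded away from zero for $r=r(i)$, by A4 and B1. So $\hat S_k=S_k$. Similarly,

$$\mathbb E_M\hat\Delta\hat\Delta^T=\partial J\,\mathrm E(u_{V_k}u_{V_k}^T)\,\partial J^T+O(\rho+\epsilon_0).$$

The eigenvalues of the middle matrix are bounded below by B1. A principal minor of the main term is therefore bounded below on an initial segment of $B$. It is zero on a skipped coordinate together with the members of $B$ that precede it. So $B$ is found correctly.

*Step III.* Complete $J_B$ to coordinates on $\mathbb R^{V_k}$ with the variables not used in the minor $\kappa$. This change of coordinates has determinant $\pm\kappa$ and bounded derivatives. By the inverse function theorem and the rank bound, (2.2) holds on a neighborhood of fixed size, with uniformly bounded derivatives of $\Psi$ through order $\ell+1$.

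Let $Z(\cdot)$ be the vector of monomials of degree at most $\ell$. For small $\rho$, Taylor's theorem gives

$$\Delta^a(t)=\rho^{-1}\Psi\{\rho\Delta_B^a(t)\}=\Pi^TZ\{\Delta_B^a(t)\}+O(\rho^\ell).$$

The row of $\Pi$ for a monomial of degree $r$ is $\rho^{r-1}$ times the corresponding Taylor coefficient. Since $\Psi(0)=0$, $\Pi$ is bounded.

A nonzero polynomial remains nonzero after composition with the surjective map $\partial J_B$. By B1 and compactness, the eigenvalues of $\mathrm E\{Z(\partial J_Bu)Z(\partial J_Bu)^T\}$ are therefore bounded below. The sample Gram matrix of $\hat Z=Z\{\hat\Delta_B(t)\}$ differs from this matrix by $O(\rho+\tau+\epsilon_0)$, so its inverse is bounded. Also

$$\mathbb E_M\,\hat Z\{\hat\Delta(t)-\Pi^T\hat Z\}^T=O(\rho^\ell).$$

Hence $\hat\Pi-\Pi=O(\rho^\ell)$, and the required entries of the signature have error $O(\rho^{\ell+1-N})=O(\rho)$.

*Step IV.* The test polynomials are now classified correctly. The selected rational functions have denominators bounded away from zero. Separated real roots remain real and move in a Lipschitz manner under small real changes of the coefficients, and the Vandermonde matrices have bounded inverses. Thus $\hat\theta$ and $\hat\beta$ have error $O(\rho^{\ell+1-N})$, and each module is found correctly. The labels never coincide on $[0,\tau]$, so their order does not change with $t$.

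*Step V.* By (2.3) and (A.5), the score of a hidden gene $j$ estimates $u_j^a/F_j(x^0)$ in every module containing it. The mean squared difference between the scores of $j$ and $j'$ is

$$\mathrm E\{u_j/F_j(x^0)-u_{j'}/F_{j'}(x^0)\}^2+O(\rho+\epsilon_0).$$

The main term is zero if $j=j'$, and is otherwise bounded below by A3 and B1. So the merging is correct. By A1 every edge lies in some module, and hence $\hat G=G^\circ$. □

*Proof of Theorem 2.* Take $\ell=N$ and $\nu=m$, so that $\vartheta=1/(2m+3)$. By Hoeffding's inequality, condition (a) of Lemma A.5 fails with probability at most $2(p+1)^{2\ell}\exp(-M\epsilon_0^2/2)$. The assumption on $n$ makes the bound in Lemma A.4 at most $\rho^N$. Thus (b), with $\mathcal T=\{0\}$, fails with probability at most $Cpe^{-M}$. The two probabilities sum to at most $\alpha$ when $M\ge C\log(p/\alpha)$. □

*Proof of Theorem 3.* Choose $\nu$ and $\ell$ so large that $\varpi=\vartheta/(\ell+2)$ satisfies $\varpi<\epsilon$ and $\varpi(\ell+1-N)\ge1/2-\epsilon$. For large $n$ we have $\rho\le\rho_0$ and $Cn^{-\vartheta}/\rho=C\rho^{\ell+1}\le\rho^\ell$.

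Cover $[0,\tau]$ by $O(n)$ intervals of length at most $b$. By Lemma A.4 and Hoeffding's inequality, both conditions of Lemma A.5 hold with probability at least $1-\alpha$. Then $\hat G=G^\circ$, and $\hat\theta$ and the control averages have uniform error $O(n^{-1/2+\epsilon})$. By (2.5), so do the estimates of $X_j(t)$ and $f_{lj}(X_j(t))$.

On $[0,\tau]$, $|X_j'|$ is bounded below, by A4 for observed genes and by (2.5) for hidden genes. This gives the stated length of $X_j([0,\tau])$. It also shows that, for $x=X_j(t)$, the time used to define $\hat f_{lj}(x)$ is within $O(n^{-1/2+\epsilon})$ of $t$. The result follows because $f_{lj}(X_j(t))$ has a bounded derivative in $t$. □

*Proof of Corollary 1.* Assumption B2 was used only to find $S_k$. When $O=\{k\}$, we have $\hat S_k=\{k\}$ because $\mathrm Eu_k^2$ is bounded below. □

*Proof of Theorem 4.* Hide gene 2 only. Let genes $3,\ldots,p$ have no regulators, a common baseline, and a common constant velocity. For $j\in\{3,\ldots,p\}$, let $G_j$ have the two edges $j\to2\to1$, with the same two links for every $j$. Only two types occur, and their local coefficients depend on neither $j$ nor $p$. Small generic velocities and polynomial links therefore satisfy Assumption A for small $c$.

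Draw $j$ uniformly, and reveal all the $u^a$ to the statistician. Only the measurements of gene 1 in the perturbed experiments carry information about $j$. In experiment $a$ they have law $N(\mathbf m_a(u_j^a),\sigma^2I_n)$, where $\mathbf m_a:[-1,1]\to\mathbb R^n$ does not depend on $j$ and is $C\sqrt n$-Lipschitz.

Let $\bar P_a$ be the uniform mixture of these laws over $n+1$ equally spaced arguments in $[-1,1]$. Keeping only the nearest component shows that the Kullback–Leibler divergence of the true law from $\bar P_a$ is at most $\log(n+1)+C/n$. The conditional mutual information between $j$ and the data is at most the expected divergence from $\prod_a\bar P_a$, and hence at most $CM\log(n+1)$. Fano's inequality gives

$$\tfrac12\log(p-2)\le CM\log(n+1)+\log2.$$

Since $M\log(n+1)\ge\log2$, the theorem follows. □
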